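# What Is an Actor Worth? The Gradient Complexity of Policy Dual Averaging With and Without Amortization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Dual Averaging (PDA) defines each action through an optimization subproblem. A direct implementation solves the subproblem from scratch whenever an action is needed, while an actor carries solutions from one iteration to the next. We determine how much computation the actor can save. Let $H=(1-\gamma)^{-1}$, and count the gradient evaluations per state needed to find an $\epsilon$-optimal policy, in the worst case over state spaces and action dimensions. For convex $L$-smooth advantage functions, an action set of radius $R$, and small $\epsilon$, the optimal count is $\Theta(H\sqrt{LR^2/\epsilon})$ with an actor and $\Theta(H^{3/2}\sqrt{LR^2/\epsilon})$ without one. For nonsmooth advantage functions, the two counts differ by a factor of order $H$. Both statements follow from one rule, valid for every Hölder exponent: an actor is worth as much as shrinking the action set by a factor $\sqrt H$. A variant of PDA attains the upper bounds. The lower bounds hold even for randomized methods that know the transition kernel.

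## 1 Introduction

In reinforcement learning with continuous actions, choosing an action from a critic is itself an optimization problem. Policy Dual Averaging (PDA) [Ju and Lan, 2022] stores only critics and solves this problem at each state where the policy is queried. Gao et al. [2026] replace these solves with a learned actor. They bound the effect of the actor's error on convergence, and they measure training times four to eight times shorter than those of two direct solvers.

Such measurements do not show whether the saving is intrinsic. A direct method could use a better solver, or solve most of its subproblems crudely and only the last few accurately. In the other direction, a well-designed actor might make the entire training run as cheap as one subproblem. We therefore ask: *by what factor does the best method with an actor outperform the best method without one?*

We answer this question for convex advantage functions, the case in which Gao et al. prove global convergence. Write

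$$
N(\varrho,\delta):=\left(\frac{L\varrho^{1+\nu}}{\delta}\right)^{2/(1+3\nu)}. \tag{1}
$$

This is the classical number of gradient evaluations needed to minimize one convex function to accuracy $\delta$ over a ball of radius $\varrho$, when its gradient is $\nu$-Hölder with constant $L$. Our contributions are as follows. **1) Complexity without an actor:** The optimal cost of a direct method is $\Theta(H\,N(R,\epsilon/H))$. No schedule of solver accuracies avoids paying for order $H$ accurate solves. **2) Complexity with an actor:** The optimal cost over all methods is $\Theta(H\,N(R/\sqrt H,\epsilon/H))$. The actor therefore saves a factor of order $H^{(1+\nu)/(1+3\nu)}$. **3) An optimal algorithm:** A variant of PDA attains both bounds, for the last iterate and at every state. Its actor stores two vectors per state.

**Table 1.** Optimal cost for small $\epsilon$, up to absolute constants.

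| Advantage functions | One solve to accuracy $\epsilon/H$ | With an actor | Without an actor |
|---|---|---|---|
| Nonsmooth ($\nu=0$) | $H^2L^2R^2/\epsilon^2$ | $H^2L^2R^2/\epsilon^2$ | $H^3L^2R^2/\epsilon^2$ |
| Smooth ($\nu=1$) | $H^{1/2}\sqrt{LR^2/\epsilon}$ | $H\sqrt{LR^2/\epsilon}$ | $H^{3/2}\sqrt{LR^2/\epsilon}$ |

## 2 Related Work

**Policy Mirror Descent and Dual Averaging.** Most analyses count policy evaluations and treat the subproblems as solved [Ju and Lan, 2022, 2024; Nanda and Chen, 2026]. The closest earlier result is due to Lan [2023], who counts gradients of a smooth convex regularizer in finite problems. He obtains $O(H\sqrt{L/\epsilon}\,\log(1/\epsilon))$ for a state-averaged optimality gap. Theorem 1 removes the multiplicative logarithm and covers general state spaces, the gap at every state, and all Hölder exponents. Our algorithm combines gradient sliding [Lan, 2016], the treatment of Hölder gradients by Nesterov [2015], and epochs of length $O(H)$ as in Ju and Lan [2024].

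**Lower Complexity Bounds.** The bound (1) for a single function goes back to Nemirovski and Yudin [1983]; see also Guzmán and Nemirovski [2015]. We borrow the local smoothing of a maximum of affine functions from the latter. We also use the standard device of revealing one hidden direction per query [Woodworth and Srebro, 2016; Carmon et al., 2020]. For Markov decision processes, Goyal and Grand-Clément [2019] and Johnson et al. [2023] prove iteration lower bounds for particular families of algorithms. When solver budgets may vary, a bound on iterations and a bound on one solve yield only their sum. Our construction forces a product.

**Amortization.** Amos [2023] surveys learned solvers, including actors. Lin et al. [2026] compare the inference costs of particular implicit and parametric policies in linear problems. We know of no earlier separation between the optimal complexities of policy optimization with and without an actor.

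## 3 Preliminaries

Consider a discounted Markov decision process (MDP) $(\mathbb S,\mathcal A,\mathbb P,c,\gamma)$ with bounded measurable costs and an optimal policy $\pi^*$. The action set $\mathcal A\subset\mathbb R^n$ is compact and convex, and it contains the prox-center $\pi_0\equiv0$. Policies are measurable maps $\mathbb S\to\mathcal A$. The norm is Euclidean, and $\Pi$ is the projection onto $\mathcal A$.

Let $V^\pi$ and $Q^\pi$ be the discounted cost functions, and let $\psi^\pi(s,a):=Q^\pi(s,a)-V^\pi(s)$. A policy is *$\epsilon$-optimal* if $\|V^\pi-V^{\pi^*}\|_\infty\le\epsilon$. The performance difference lemma [Kakade and Langford, 2002; Ju and Lan, 2022] states that

$$
V^{\pi'}(s)-V^\pi(s)=H\int\psi^\pi(q,\pi'(q))\,\kappa_s^{\pi'}(dq). \tag{2}
$$

Here $\kappa_s^{\pi'}$ is the discounted visitation distribution from $s$, and $\kappa_s^{\pi'}(\{s\})\ge1/H$.

With the Euclidean prox-function, PDA chooses $\pi_{k+1}(s)$ to minimize

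$$
\sum_{t=0}^k\beta_t\psi^{\pi_t}(s,a)+\frac{\lambda_k}{2}\|a\|^2 \qquad\text{over } a\in\mathcal A. \tag{3}
$$

### 3.1 Methods With and Without an Actor

A *method* starts from $\pi_0$. In iteration $k$ it receives $V^{\pi_k}$, chooses a budget $m_k\ge1$, and runs $m_k$ rounds. In a round it may choose, at every state $s$, an action $a\in\mathcal A$ and an index $t\le k$. It then receives $\psi^{\pi_t}(s,a)$ and a subgradient $\nabla\psi^{\pi_t}(s,a)$ in the action. After these rounds it outputs $\pi_{k+1}$.

The *cost* of the method is $\sum_km_k$, and its answer is the last policy. Memory, randomization, and all other computation are free. In particular, the method may maintain any actor, including one that shares information across states.

A method is *direct* if it satisfies two further conditions in every iteration.

1. **Local solves.** The queries and the output at $s$ do not depend on answers received at other states during that iteration.
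2. **Cold start.** The queries and the output at $s$ are obtained from $0$, and from the subgradients received at $s$ during that iteration, by finitely many linear combinations and projections onto $\mathcal A$.

The first condition says that the solve can be run on demand at a visited state. The second is the usual span condition, imposed on each solve separately. The coefficients may depend on everything observed in earlier iterations. Thus the class includes every choice of weights in (3), combined with any projected or accelerated gradient solver started at the prox-center.

## 4 Sliding Policy Dual Averaging

Algorithm 1 applies accelerated dual averaging to one convex function $f$. It starts from a given sum of gradients $g$ and returns an action together with the updated sum.

> **Algorithm 1.** $\mathrm{Slide}(f,g,\varrho,\delta)$
>
> 1. Set $m=\lceil16N(\varrho,\delta)\rceil$, $\beta=\varrho^2/\delta$, and $u_0=y_0=\Pi(-g)$.
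> 2. For $l=1,\dots,m$, with $\omega_l=\frac2{l+1}$ and $\alpha_l=\frac{2\beta l}{m(m+1)}$:
>    - $q_l=(1-\omega_l)y_{l-1}+\omega_lu_{l-1}$;
>    - $g\leftarrow g+\alpha_l\nabla f(q_l)$ and $u_l=\Pi(-g)$;
>    - $y_l=(1-\omega_l)y_{l-1}+\omega_lu_l$.
> 3. Return $(y_m,g)$.

Algorithm 2 calls this routine once per state and iteration. Its input $\Delta$ bounds the initial optimality gap.

> **Algorithm 2.** Sliding PDA
>
> Set $E=\lceil4H\rceil$ and $\pi=\pi_0$. For epochs $j=\lceil\log_2(\Delta/\epsilon)\rceil-1,\dots,0$, set $\delta=2^{j-1}\epsilon/H$ and $g\equiv0$, and repeat the following $E$ times.
>
> 1. Evaluate $\pi$.
> 2. At each state $s$, compute a candidate $y(s)$:
>    - *actor mode:* $(y(s),g(s))\leftarrow\mathrm{Slide}(\psi^\pi(s,\cdot),\,g(s),\,R/\sqrt E,\,\delta)$;
>    - *direct mode:* $(y(s),\cdot)\leftarrow\mathrm{Slide}(\psi^\pi(s,\cdot),\,0,\,R,\,\delta)$.
> 3. The next policy plays $y(s)$ if $\psi^\pi(s,y(s))\le0$, and plays $\pi(s)$ otherwise.

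In actor mode, $g(s)$ represents the cumulative objective (3), with each advantage function replaced by an affine minorant. The prox-term is paid for once per epoch, so each call can work with the smaller radius $R/\sqrt E$.

In direct mode, the old action $\pi(s)$ in Step 3 must be rebuilt. The method records the iteration in which a candidate was last accepted at $s$, and it repeats that call using the stored critic. If no candidate has been accepted, the action is $0$. This mode is therefore a direct method.

## 5 Complexity Analysis

**Assumption 1 (Regularity).** There are constants $\nu\in[0,1]$ and $L,R,\Delta>0$, known to the method, such that the following hold.

1. **Convexity:** $\psi^\pi(s,\cdot)$ is convex for every $\pi$ and $s$.
2. **Hölder gradients:** The returned subgradients are measurable, and $\|\nabla\psi^\pi(s,a)-\nabla\psi^\pi(s,b)\|\le L\|a-b\|^\nu$ for all $a,b\in\mathcal A$.
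3. **Boundedness:** $\|a\|\le R$ on $\mathcal A$, and $\|V^{\pi_0}-V^{\pi^*}\|_\infty\le\Delta$.

**Discussion on Assumptions.** The first two conditions hold when the transition kernel is affine in the action and the cost is convex with a Hölder gradient. Convex $M$-Lipschitz advantage functions satisfy them with $\nu=0$ and $L=2M$.

Let $\mathcal C_{\rm act}(\epsilon)$ be the least worst-case cost of a method that returns an $\epsilon$-optimal policy with probability at least $1/2$ on every MDP with discount $\gamma$ satisfying Assumption 1. Define $\mathcal C_{\rm dir}(\epsilon)$ in the same way for direct methods. All constants hidden by $O$, $\Omega$, and $\Theta$ below are absolute.

### 5.1 Upper Bounds

**Theorem 1.** *Under Assumption 1, for $0<\epsilon<\Delta$, Algorithm 2 returns an $\epsilon$-optimal policy. Its cost is*

$$
O\Big(H\lceil\log_2(\Delta/\epsilon)\rceil+H\,N(\varrho,\epsilon/H)\Big),
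$$

*where $\varrho=R/\sqrt H$ in actor mode and $\varrho=R$ in direct mode.*

Appendix A.2 contains the proof. It uses only that the prox-function is $1$-strongly convex, has minimum $0$, and is at most $R^2/2$. The actor bound therefore extends to other norms and Bregman divergences, with $\Pi(-g)$ replaced by the corresponding minimizer. This includes the entropy setting of Lan [2023].

### 5.2 Lower Bounds

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $H\ge16$, $\Delta\ge4\epsilon$, and $N(R,\epsilon/H)\ge C_0H$, then*

$$
\mathcal C_{\rm act}(\epsilon)=\Omega\big(H\,N(R/\sqrt H,\epsilon/H)\big),
\qquad
\mathcal C_{\rm dir}(\epsilon)=\Omega\big(H\,N(R,\epsilon/H)\big).
$$

*These bounds hold even if the state space is finite, the transition kernel is known and affine in the action, and accuracy is required at only one known state.*

The proof is in Appendices A.3 and A.4. The logarithmic term in Theorem 1 is of lower order as $\epsilon\to0$. Hence, for $H\ge16$ and all sufficiently small $\epsilon$, both theorems are tight and

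$$
\frac{\mathcal C_{\rm dir}(\epsilon)}{\mathcal C_{\rm act}(\epsilon)}=\Theta\big(H^{(1+\nu)/(1+3\nu)}\big).
$$

In the hard MDPs, each state has a hidden rank that limits how long it can collect reward. To discover that its rank exceeds $i$, a state must first know which of its successors have rank at least $i$. It must then solve a convex problem that takes many gradient evaluations. The ranks are therefore learned in order $H$ consecutive stages, each of them expensive.

Against a direct method, all stages can reuse the same coordinates of the action, since the method must rebuild them each time. Against an actor, every stage needs new coordinates, and this enlarges the radius by a factor of order $\sqrt H$.

### 5.3 Strongly Convex Advantage Functions

For a single smooth and strongly convex function, $O(\sqrt{L/\mu})$ gradient evaluations reduce the optimality gap by a constant factor. The same construction shows that this rate cannot be attained uniformly over MDPs.

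**Theorem 3.** *Let $H\ge16$ and $L/\mu\ge4801H^2$. Consider the MDPs in which every $\psi^\pi(s,\cdot)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Suppose that, on each of them, a method reduces $\|V^\pi-V^{\pi^*}\|_\infty$ to at most a quarter of its initial value with probability at least $1/2$. Then its worst-case cost is $\Omega(\sqrt{HL/\mu})$. If the method is direct, its worst-case cost is $\Omega(H\sqrt{L/\mu})$.*

The proof is in Appendix A.5. The factor $\sqrt{HL/\mu}$ also appears in the upper bound of Lan [2023], which is stated in the entropy geometry.

## 6 Limitations

First, Theorem 1 assumes an exact critic and an actor that stores its two vectors exactly. It does not account for fitting a network, and the ratio in Section 5.2 is not a prediction of wall-clock time.

Second, the lower bounds concern guarantees that are independent of the number of states and the action dimension. Both quantities grow more than exponentially with $H$ in our instances. We do not exclude better bounds that depend on either quantity, even logarithmically. Our cost also charges a round even when only some states use it.

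Third, the cold-start condition excludes solvers that search along random directions, such as the gradient-free baseline of Gao et al. The lower bound on $\mathcal C_{\rm act}$ does cover them.

Finally, for $\nu=0$ the constant $L$ bounds the variation of the subgradients. We do not prove the lower bounds for the smaller class in which $L$ also bounds their norm.

## 7 Conclusion

For convex advantage functions, an actor reduces the optimal gradient complexity by the same factor as replacing $R$ with $R\sqrt{1-\gamma}$. A direct method must pay for order $H$ accurate subproblem solves. With an actor, the total cost is that of order $\sqrt H$ solves for smooth problems and of a constant number of solves for nonsmooth ones.

## A Proof of Theorems

### A.1 Lemmas

**Lemma 1.** *Let $f$ be convex on $\mathcal A$, with subgradients satisfying the Hölder condition of Assumption 1. Let $\Phi(a)=b+\langle g,a\rangle+\frac12\|a\|^2$ for a constant $b$, and let $(y,g^+)=\mathrm{Slide}(f,g,\varrho,\delta)$. Then there is an affine function $h\le f$ on $\mathcal A$ such that $g^+=g+\beta\nabla h$ and*

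$$
\beta f(y)\le\min_{\mathcal A}(\Phi+\beta h)-\min_{\mathcal A}\Phi+\frac{\beta\delta}{2}.
$$

*Proof.* Define $h_l(a)=f(q_l)+\langle\nabla f(q_l),a-q_l\rangle$, so that $h_l\le f$. Let $\Phi_l=\Phi+\sum_{i\le l}\alpha_ih_i$ and $A_l=\sum_{i\le l}\alpha_i$. Then $A_m=\beta$, $\omega_l=\alpha_l/A_l$, and $u_l$ minimizes $\Phi_l$ over $\mathcal A$. With $r_l=\|u_l-u_{l-1}\|$, strong convexity gives

$$
\min\Phi_l\ge\min\Phi_{l-1}+\tfrac12r_l^2+\alpha_lh_l(u_l). \tag{4}
$$

Since $\|y_l-q_l\|=\omega_lr_l$, integrating the Hölder condition along the segment gives $f(y_l)\le h_l(y_l)+\frac L{1+\nu}(\omega_lr_l)^{1+\nu}$. Multiplying by $A_l$ and using $h_l(y_{l-1})\le f(y_{l-1})$, we obtain

$$
A_lf(y_l)\le A_{l-1}f(y_{l-1})+\alpha_lh_l(u_l)+\frac{L\alpha_l\omega_l^\nu}{1+\nu}\,r_l^{1+\nu}. \tag{5}
$$

We have $2^\nu\le1+\nu$, and the choice of $m$ gives $m^{(1+3\nu)/2}\ge4L\varrho^{1+\nu}/\delta$. Therefore

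$$
\frac{L\alpha_l\omega_l^\nu}{1+\nu}\le\frac{2\beta L}{m^{1+\nu}}\le\frac12\Big(\frac{\varrho}{\sqrt m}\Big)^{1-\nu}.
$$

The last term of (5) is thus at most $\frac12(r_l^2+\varrho^2/m)$. Combining this with (4) and summing over $l$ gives $\beta f(y_m)\le\min\Phi_m-\min\Phi+\varrho^2/2$. The claim follows with $h=\beta^{-1}\sum_l\alpha_lh_l$, because $\varrho^2=\beta\delta$. ∎

For the lower bounds, let $F$ be the maximum of finitely many affine functions on $\mathbb R^n$, called *pieces*, whose gradients have norm at most $G$. Its Moreau envelope is

$$
F^\eta(a)=\min_{b\in\mathbb R^n}\Big\{F(b)+\frac{\|b-a\|^2}{2\eta}\Big\}.
$$

We use the following standard facts [Moreau, 1965]. The function $F^\eta$ is convex and differentiable, with $\nabla F^\eta(a)=(a-b)/\eta$ for the minimizer $b$. This gradient is $\eta^{-1}$-Lipschitz and has norm at most $G$. Moreover, $F-\eta G^2/2\le F^\eta\le F$.

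**Lemma 2.** *Deleting pieces whose values at $a$ are at most $F(a)-2\eta G^2$ changes neither $F^\eta(a)$ nor $\nabla F^\eta(a)$.*

*Proof.* Both before and after the deletion, the minimizer $b$ lies within distance $\eta G$ of $a$. On this ball, each deleted piece is bounded above by any piece that attains $F(a)$. The two maxima therefore agree on the ball, so the minimizer and the minimum are unchanged. ∎

### A.2 Proof of Theorem 1

Fix an epoch. Renumber its policies as $\pi_0,\dots,\pi_E$ and its candidates as $y_0,\dots,y_{E-1}$. Write $\psi_k=\psi^{\pi_k}$ and $e_k=V^{\pi_k}-V^{\pi^*}\ge0$. We first show that, in both modes,

$$
\sum_{k=0}^{E-1}\big[\psi_k(s,y_k(s))-\psi_k(s,a)\big]\le E\delta\qquad\text{for all }s\in\mathbb S,\ a\in\mathcal A. \tag{6}
$$

In direct mode, apply Lemma 1 with $\Phi=\frac12\|\cdot\|^2$. Each summand is at most $R^2/(2\beta)+\delta/2=\delta$.

In actor mode, apply Lemma 1 in iteration $k$ with $\Phi=\frac12\|\cdot\|^2+\beta\sum_{t<k}h_t$, where $h_t\le\psi_t(s,\cdot)$ is the minorant from iteration $t$. The minima telescope. The first is $0$, and the last is at most $R^2/2+\beta\sum_k\psi_k(s,a)$. The left side of (6) is therefore at most $R^2/(2\beta)+E\delta/2$, which equals $E\delta$ because $\beta=R^2/(E\delta)$.

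By Step 3, $\psi_k(s,\pi_{k+1}(s))=\min\{0,\psi_k(s,y_k(s))\}$ at every state. The integrand in (2) is thus nonpositive. Keeping only its contribution at $s$ gives

$$
e_{k+1}(s)-e_k(s)\le\min\{0,\psi_k(s,y_k(s))\}. \tag{7}
$$

Let $\mathbb P_*$ be the transition operator of $\pi^*$. Then $\psi_k(s,\pi^*(s))=\gamma(\mathbb P_*e_k)(s)-e_k(s)$. Taking $a=\pi^*(s)$ in (6) and applying (7), we get

$$
\sum_{k=1}^Ee_k\le\gamma\,\mathbb P_*\sum_{k=0}^{E-1}e_k+E\delta .
$$

Hence $S=\sum_{k=1}^Ee_k$ satisfies $\|S\|_\infty\le\gamma(\|S\|_\infty+\|e_0\|_\infty)+E\delta$. By (7), $e_E\le S/E$, so

$$
\|e_E\|_\infty\le\frac HE\|e_0\|_\infty+H\delta\le\frac14\|e_0\|_\infty+2^{j-1}\epsilon .
$$

If epoch $j$ starts with gap at most $2^{j+1}\epsilon$, it ends with gap at most $2^j\epsilon$. The first epoch meets this condition, so the final policy is $\epsilon$-optimal.

An iteration uses $m+1$ rounds in actor mode. In direct mode it uses at most $2m+1$, since earlier calls are no longer than the current one. In epoch $j$, with $\varrho$ as in the theorem,

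$$
m\le1+16\cdot2^{-2(j-1)/(1+3\nu)}N(\varrho,\epsilon/H).
$$

Since $2/(1+3\nu)\in[1/2,2]$, the geometric factors sum to at most an absolute constant. Each epoch has $E=O(H)$ iterations, which gives the stated cost. ∎

### A.3 The Hard MDPs

Let $H\ge16$, $T=\lfloor H/16\rfloor$, and $J=\lceil2H\rceil$. The construction has integer parameters $m\ge1$, $p\ge T$, and $d\ge1$. For $i=T,T-1,\dots,1$, in this order, define

$$
n_i=\sum_{j=0}^J(K_{i+1}\cdots K_T)^j,\qquad K_i=32T^2m\,n_i,
$$

where an empty product is $1$. A *word* is an element of $[K_1]\times\dots\times[K_T]$, where $[K]=\{1,\dots,K\}$. Its prefixes have lengths $0,\dots,T$.

**Actions.** Given a measure of total mass at most $1$ on words, let $x_v$ be the mass of the words with prefix $v$. Let $X$ be the polytope of the resulting vectors $x=(x_v)$. Set

$$
Z=\{z\in\mathbb R^d:z\ge0,\ \|z\|^2\le4p\},\qquad\mathcal A=X\times Z .
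$$

Every action satisfies $\|a\|^2\le T+1+4p\le6p$.

**States and transitions.** The states are a sink and all sequences of at most $J$ words. The empty sequence is the root $o$. From a sequence $s$ of fewer than $J$ words, the action $(x,z)$ leads to the child $(s,u)$ with probability $x_u$, for each word $u$. All remaining transition probability, at every state, goes to the sink. These transitions are affine in the action and are known to the method.

**Secrets and ranks.** Each non-sink state $s$ has a secret word $w(s)$. Let $w^i(s)$ be its prefix of length $i$. The sink has rank $-1$, the root has rank $\tau(o)=T$, and

$$
\tau(s,u)=\min\{\tau(s),\ \text{length of the longest common prefix of }u\text{ and }w(s)\}.
$$

For $1\le i\le T$, exactly $n_i$ states have rank at least $i$. The value $\min\{\tau(s),i\}$ is determined by the first $i$ letters of the secrets of the strict ancestors of $s$.

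A prefix $v$ of length less than $T$ is *open* at $s$ if $v=w^i(s)$ for some $i<\tau(s)$. Otherwise it is *closed*.

**Costs.** For each non-sink $s$, each prefix $v$ of length less than $T$, and each $l\in[m]$, fix a coordinate $\mathrm{key}(s,v,l)\in[d]$. We use two versions:

- *fresh keys:* $p=Tm$, and the keys are arbitrary;
- *reused keys:* $p=d=m\ge T$, and $\mathrm{key}(s,v,l)=l$.

Let $\theta=\frac1{2(m+1)}$. Let $F_s$ be the maximum of the zero function and the following pieces, for all prefixes $v$ of length less than $T$:

$$
\begin{aligned}
\ell_{v,l}(x,z)&=3x_v-1-2l\theta-z_{\mathrm{key}(s,v,l)} &&\text{for } l\in[m],\\
\ell_{v,m+1}(x,z)&=3x_v-1-2(m+1)\theta=3x_v-2 &&\text{only if }v\text{ is closed at }s.
\end{aligned}
$$

The sink has cost $1$. Every other state has cost $c(s,\cdot)=F_s^\eta$, with $\eta=\theta/20$.

Here $G^2=10$, so Lemma 2 allows us to delete pieces that lie at least $\theta$ below the maximum. We also have $c\ge0$ and $F_s-\frac1{16}\le c(s,\cdot)\le F_s$. Since the transitions are affine, every $\psi^\pi(s,\cdot)$ is convex, and

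$$
\|\nabla\psi^\pi(s,a)-\nabla\psi^\pi(s,b)\|\le\min\{2G,\ \|a-b\|/\eta\}\le80\,m^\nu\|a-b\|^\nu . \tag{8}
$$

**Lemma 3.** *In both versions, $\|V^{\pi_0}-V^{\pi^*}\|_\infty\le H$. If a policy $\pi$ plays $x_{w(o)}\le1/3$ at the root, then $V^\pi(o)-V^{\pi^*}(o)>0.3H$.*

*Proof.* Use the reward $1-c$, which is at most $1$ and vanishes at the sink. Its discounted total is $U^\pi=H-V^\pi$. The zero action has nonnegative reward, so $0\le U^{\pi_0}\le U^{\pi^*}\le H$. This proves the first claim.

At a state $s$ of rank $T$, put mass $1$ on $w(s)$. Set $z$ equal to $2$ on the keys of the proper prefixes of $w(s)$, and to $0$ elsewhere. At most $p$ coordinates are used, so the action is feasible. All these prefixes are open, so every piece is nonpositive and the cost is $0$. Unless $s$ consists of $J$ words, the next state again has rank $T$. Hence

$$
U^{\pi^*}(o)\ge\sum_{j=0}^J\gamma^j\ge(1-e^{-2})H .
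$$

At a state $s$ of rank $i\in\{0,\dots,T-1\}$, the prefix $v=w^i(s)$ is closed. The reward is therefore at most $3(1-x_v)+\frac1{16}$. The rank never increases, and it decreases in this step with probability at least $1-x_v$. Starting from rank below $T$, it can decrease at most $T$ times. The expected sum of the terms $1-x_v$ along the trajectory is thus at most $T$. It follows that $U^\pi(s)\le3T+H/16\le H/4$ whenever $\tau(s)<T$.

The only child of the root with rank $T$ is the one labelled $w(o)$. If $x_{w(o)}\le1/3$, then

$$
U^\pi(o)\le1+\frac H3+\frac23\cdot\frac H4\le\frac{9H}{16}.
$$

The second claim follows because $1-e^{-2}-\frac9{16}>0.3$. ∎

### A.4 Proof of Theorem 2

**Reduction to probes.** A *probe* at $(s,a)$ returns $c(s,a)$ and $\nabla c(s,a)$. The transitions are known, so $V^\pi$ is determined by one probe at $(s,\pi(s))$ for each $s$. For $\pi_0$ no probe is needed, since $c(s,0)=0$ away from the sink. Given $V^{\pi_t}$, a query to $\psi^{\pi_t}$ is answered by one probe. We therefore represent iteration $k$ by $m_k+1$ rounds of probes, the last of them at $\pi_{k+1}$. The number of rounds is at most twice the cost. In both arguments below it is at most $2Tm$.

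A probe *touches* a prefix $v$ if $x_v>1/3$. It touches at most two prefixes of each length. If it does not touch $v$, then all pieces of $v$ are at most $-2\theta$, and by Lemma 2 they do not affect the answer.

**Drawing the secrets.** We simulate the method, stopping it if it would exceed its cost bound, and draw the letters of the secrets independently and uniformly as the simulation proceeds. All $(i-1)$-th letters are drawn before any $i$-th letter. For each $i$, parents are treated before their children. Anything still undrawn when the method stops is then drawn in the same order.

When the $i$-th letter of $w(s)$ is drawn, we already know whether $\tau(s)\ge i$. Call the draw *bad* if $\tau(s)\ge i$ and $w^i(s)$ has already been touched at $s$. At most $4Tm$ prefixes of length $i$ are ever touched at $s$. Therefore

$$
\Pr(\text{some letter is bad})\le\sum_{i=1}^Tn_i\frac{4Tm}{K_i}=\frac18 . \tag{9}
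$$

The completed instance is uniformly distributed and independent of the method's random choices.

**Lemma 4.** *Use fresh keys, with $d$ sufficiently large. For every method of cost at most $Tm/2$, there is an instance on which the returned policy plays $x_{w(o)}\le1/3$ at the root with probability at least $3/4$.*

*Proof.* There are at most $Tm$ rounds of probes. Divide them into phases $i=0,\dots,T-1$ of $m$ rounds each. For $1\le i<T$, draw all $i$-th letters at the start of phase $i$. Draw the $T$-th letters after the last probe.

Consider a probe at $s$ in phase $i$. Answer it with the envelope of the maximum of zero and the pieces selected as follows. For each touched prefix $v$ of length less than $T$, let this be the $r$-th probe at $s$ that touches $v$.

- If $r\le m$, draw $\mathrm{key}(s,v,r)$ uniformly from $[d]$ now, and select $\ell_{v,1},\dots,\ell_{v,r}$.
- If $r>m$, select $\ell_{v,1},\dots,\ell_{v,m}$. Also select $\ell_{v,m+1}$, unless $v=w^j(s)$ for some $j<\min\{\tau(s),i\}$.

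This rule uses only data that have already been drawn.

Call a key *bad* if its coordinate exceeds $\theta$ in the probe at which it is drawn. A point of $Z$ has at most $4p/\theta^2$ such coordinates. The total number of keys is finite and does not depend on $d$. For large $d$, some key is therefore bad with probability at most $1/8$. Together with (9), no letter or key is bad with probability at least $3/4$. We check that every answer is correct on this event.

If $r\le m$, then $\ell_{v,r}\ge3x_v-1-(2r+1)\theta$ at the probe. Since $z\ge0$, each later piece of $v$ is at most $3x_v-1-(2r+2)\theta$. Lemma 2 allows these pieces to be deleted.

If $r>m$, the only possible error is to select $\ell_{v,m+1}$ for an open prefix $v=w^j(s)$ with $i\le j<\tau(s)$. Such a prefix is untouched at $s$ before phase $j$. This is trivial for $j=0$, and for $j\ge1$ it holds because no letter is bad. By the end of phase $i\le j$, the prefix has thus been touched at most $m$ times, which contradicts $r>m$.

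The simulation therefore agrees with the true run. The last letter of $w(o)$ is not bad, so the last probe at the root does not touch $w(o)$. That probe is at the returned action. Averaging over the random instance gives a fixed instance with the stated property. ∎

**Lemma 5.** *Use reused keys. For every direct method of cost less than $Tm$, there is an instance on which the returned policy plays $x_{w(o)}\le1/3$ at the root with probability at least $3/4$.*

*Proof.* Call iteration $k$ *short* if $m_k<m$, and *long* otherwise. There are at most $T-1$ long iterations.

We first show that short iterations can be answered without the secrets. Suppose the $z$-part of a probe is supported on the first $l<m$ coordinates. Then $z_{l+1}=0$, so for every $v$ each piece with index above $l+1$ lies at least $2\theta$ below $\ell_{v,l+1}$. Delete these pieces by Lemma 2. The remaining function depends neither on the secrets nor on $z_{l+2},\dots,z_m$. Hence the answer is independent of the secrets, and the $z$-part of its gradient is supported on the first $l+1$ coordinates.

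The transitions do not depend on $z$, so the same support bound holds for $\nabla\psi^{\pi_t}$. Linear combinations and projections onto $X\times Z$ preserve such bounds. By the cold-start condition and induction, every point available after $l<m$ answers has its $z$-part supported on the first $l$ coordinates. This covers all probes of a short iteration, including the one at its output.

In the $i$-th long iteration, simulate the solves one state at a time, parents before children. This order is legitimate because the solves are local. On reaching $s$, we know the first $i-1$ letters of $w(s)$ and the value $\min\{\tau(s),i\}$. Answer all probes at $s$ as if the only open prefixes were $w^j(s)$ for $j<\min\{\tau(s),i\}$. After the last of these probes, draw the $i$-th letter of $w(s)$.

Suppose no letter is bad, which by (9) has probability at least $7/8$. The prefixes wrongly treated as closed are $w^j(s)$ for $i\le j<\tau(s)$. Their last letters are drawn after these probes, so the probes do not touch them. By Lemma 2, all answers are correct.

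The $T$-th letters are drawn only after the method stops. As in Lemma 4, the returned action at the root does not touch $w(o)$, and averaging gives a fixed instance. ∎

**Scaling.** Let $C_0=1920^2$. For general methods, use fresh keys and set $\varrho=R/\sqrt H$. For direct methods, use reused keys and set $\varrho=R$. In both cases choose

$$
m=\lfloor N(\varrho,\epsilon/H)/C_0\rfloor .
$$

We have $N(R/\sqrt H,\epsilon/H)\ge N(R,\epsilon/H)/H\ge C_0$. Thus $m\ge1$ in the first case and $m\ge T$ in the second, as the construction requires.

Multiply costs by $4\epsilon/H$ and actions by $R/\sqrt{6p}$. This preserves both classes of methods, and the new action set has radius at most $R$. In both versions $p/R^2\le m/\varrho^2$. By (8), the new Hölder constant is at most

$$
\frac{4\epsilon}H\cdot80\,m^\nu\Big(\frac{\sqrt{6p}}R\Big)^{1+\nu}
\le1920\,\frac{\epsilon}{H}\,\frac{m^{(1+3\nu)/2}}{\varrho^{1+\nu}}\le L .
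$$

By Lemma 3, the initial gap is at most $4\epsilon\le\Delta$, so Assumption 1 holds.

By Lemmas 3–5, every method in the relevant class with cost at most $Tm/2$ has an instance on which its gap at the root exceeds $1.2\epsilon$ with probability at least $3/4$. Since $T\ge H/32$ and $m\ge N(\varrho,\epsilon/H)/(2C_0)$, both lower bounds follow. ∎

### A.5 Proof of Theorem 3

Add $\frac{\mu_0}2\|a\|^2$, with $\mu_0=1/(60p)$, to every cost in the unscaled construction. This term is known to the method, and its gradient is a multiple of the probe. Lemmas 4 and 5 therefore remain valid.

The added term lies in $[0,1/20]$ and vanishes at $a=0$. The initial gap is thus still at most $H$, while the gap at the root in Lemma 3 still exceeds $0.3H-H/20=H/4$.

Every advantage function is now $\mu_0$-strongly convex and, by (8), has an $(80m+\mu_0)$-Lipschitz gradient. The ratio of these constants is at most $4801mp$. Choose

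$$
m=\Big\lfloor\sqrt{\frac{L}{4801\,\mu H}}\Big\rfloor\ \text{ with fresh keys},
\qquad
m=\Big\lfloor\sqrt{\frac{L}{4801\,\mu}}\Big\rfloor\ \text{ with reused keys}.
$$

The hypothesis gives $m\ge1$ and $m\ge T$, respectively. In both cases $4801mp\le L/\mu$, so multiplying the costs by $\mu/\mu_0$ places the MDP in the stated class. A successful method must have cost greater than $Tm/2$. This is $\Omega(\sqrt{HL/\mu})$ for general methods and $\Omega(H\sqrt{L/\mu})$ for direct methods. ∎
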